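\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Sharp error bounds for the metric nearness problem]{Sharp error bounds and a linearly convergent algorithm for metric nearness in every $\ell_p$ norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The metric nearness problem asks for the metric closest to given dissimilarities in a weighted $\ell_p$ norm. Tang, Jiang and Wang solve it by a proximal augmented Lagrangian method (PALM). Their rate of convergence rests on a primal-dual error bound, available for $p=1,\infty$, and for $p=2$ when the input is not a metric. We determine the best exponent in this error bound for every $p\in[1,\infty]$ and every instance. It is either $1$ or $1/(r-1)$, where $r=\max\{p,p/(p-1)\}$, and a system of linear inequalities decides which. The second case occurs for every $p\notin\{1,2,\infty\}$. In that case PALM with a constant penalty has the exact rate $k^{-1/(r-2)}$ from an open set of starting points. We then modify PALM so that, for all $p$ and all data, it converges linearly with a constant penalty and superlinearly whenever the penalties tend to infinity.

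We also show that the equivalence between dual nondegeneracy and nonsingularity of the generalized Hessian extends to $1<p<2$ and fails for $2<p<\infty$, where a rank condition replaces it. For $p=1,\infty$, examples on four points show that a unique primal solution does not imply nondegeneracy at every dual solution, and we prove the correct form of that equivalence.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Algorithms for clustering, indexing and localization often require their input to obey the triangle inequality, and measured dissimilarities often do not. Let $\mathcal{M}_n$ be the cone of symmetric $n\times n$ matrices $X$ with zero diagonal such that $x_{ij}\le x_{ik}+x_{jk}$ for all distinct $i,j,k$. For dissimilarities $\tilde x_{ij}$, weights $d_{ij}>0$ and $p\in[1,\infty]$, the metric nearness problem is
\begin{equation}\label{eq:mn}
\min_{X\in\mathcal{M}_n}\ \big\|\big(d_{ij}(x_{ij}-\tilde x_{ij})\big)_{i<j}\big\|_p .
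\end{equation}

Brickell et al. \cite{BDST} solved \eqref{eq:mn} by repairing one triangle at a time. Veldt et al. \cite{VGWS} applied Dykstra's method to instances from graph clustering, and Sonthalia and Gilbert \cite{SG} combined Bregman projections with an active set. Tang, Jiang and Wang \cite{TJW} reached $10^{13}$ constraints by generating constraints as they are needed. They solve each reduced problem by the proximal augmented Lagrangian method (PALM) of \cite{Roc76,LST}, with a semismooth Newton inner solver. Our references to \cite{TJW} are to its arXiv version of November 2022.

Put $n_1=n(n-1)/2$, regard $X$ as a vector $x\in\R^{n_1}$, and let $y=x-\tilde x$. Then \eqref{eq:mn} becomes
\begin{equation}\label{eq:P}
\min_{y\in\R^{n_1}}\big\{q(Dy)\ \big|\ Ay\le b\big\},
\end{equation}
where $q=\|\cdot\|_p$, $D$ is the diagonal matrix of weights, $b=-A\tilde x$, and $A\in\R^{m\times n_1}$ has one row for each triangle inequality. We allow $A$ to consist of any nonempty subset of these rows, so the reduced problems are covered too. Let $1/p+1/p'=1$ and let $\B$ be the unit ball of $\|\cdot\|_{p'}$. The dual problem is
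\begin{equation}\label{eq:D}
\min_{u,v}\big\{\ip{b}{u}\ \big|\ A^Tu+Dv=0,\ u\ge0,\ v\in\B\big\}.
\end{equation}

The convergence rate theorem \cite[Theorem 3.2]{TJW} assumes that the distance to the set of Karush--Kuhn--Tucker (KKT) points is at most a multiple of the KKT residual. This holds for $p=1,\infty$ by polyhedrality \cite{Rob}. It is proved for $p=2$ in \cite[Proposition 3.4]{TJW}, provided that zero does not solve \eqref{eq:P}. The later composite theory of Wang and Tang \cite{WT} assumes $C^2$-cone reducibility. For the remaining $p$, the obstacle is an entry of $\tilde x$ that the solution leaves unchanged. At such a solution one of the unit spheres of $\ell_p$ and $\ell_{p'}$ has a vanishing curvature, and the other is not twice differentiable.

Several other error bounds involving $\ell_p$ norms are known. Zhou, Zhang and So \cite{ZZS} showed that a primal Lipschitz error bound for $\ell_{1,p}$ regularization holds for $p\in[1,2]\cup\{\infty\}$ and can fail for $2<p<\infty$. Lindstrom, Louren\c{c}o and Pong \cite{LLP} obtained tight error bounds for $p$-cones. Yi, Li and Pong \cite{YLP} recently proved a bound in terms of function values, with exponent $\min\{1/2,1/p\}$, without regularity conditions. Finzel and Li \cite{FL} proved that the best $\ell_p$ approximation from a polyhedron is a Lipschitz function of the point approximated. These results suggest which exponents to expect. They do not tell which instances satisfy the primal-dual bound that PALM needs, or how PALM behaves on the others. In particular, we shall see that this bound can fail for $1<p<2$.

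In this paper we answer both questions and remove the restriction on $p$ from the convergence theory. Let $r=\max\{p,p'\}$.

Firstly, we divide all instances into \emph{regular} and \emph{flat} ones by a system of linear inequalities. Theorem \ref{thm:eb} shows that the error bound is Lipschitz on every regular instance and has the exact exponent $1/(r-1)$ on every flat one. All instances with $p\in\{1,2,\infty\}$ are regular, so the assumption made in \cite{TJW} for $p=2$ can be dropped.

Secondly, we find the rate of PALM on every flat instance (Theorem \ref{thm:rate}). For penalties $\sigma_k$ of at most geometric growth the error is $O((\sum_{j<k}\sigma_j)^{-1/(r-2)})$. This order is attained from an open set of starting points when the inner tolerances are small. Thus even geometrically increasing penalties need not give superlinear convergence.

Thirdly, we add to the subproblem a quadratic term on coordinates selected by a fixed sequence of thresholds. For every $p\in[1,\infty]$, every instance and every starting point, the resulting method eventually contracts at a rate of the form obtained in \cite{TJW} under the Lipschitz bound (Theorem \ref{thm:anchor}).

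Finally, we extend the nonsingularity theorem \cite[Theorem 4.1]{TJW} to its full range of $p$, and we correct the uniqueness theorem \cite[Theorem 4.8]{TJW}.

Section \ref{sec:pre} collects the tools. The error bound is proved in Section \ref{sec:eb}, and the two algorithms are analyzed in Section \ref{sec:palm}. Section \ref{sec:nd} treats nondegeneracy. Section \ref{sec:comp} discusses the subproblems, and Section \ref{sec:con} concludes.

\subsection{Additional notations}
The Euclidean norm is $\|\cdot\|$. For a positive definite $M$ we put $\|x\|_M^2=\ip{x}{Mx}$ and write $\dist_M$ for the associated distance. For a closed convex set $S$, the symbols $\NC_S$, $\mathcal{T}_S$ and $\Pi_S$ denote the normal cone, the tangent cone and the projection. The submatrix of $A$ with rows in $K$ is $A_K$, and $A_{K,Z}$ keeps only the columns in $Z$. Coordinate vectors are written $\mathbf e_i$. The letters $C$ and $c$ stand for positive constants that may change from line to line. Unless stated otherwise, they may depend on the instance, on the bounded set under discussion and on the parameters $H,\sigma_0$ introduced below, but never on the iteration index.

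\section{Preliminaries}\label{sec:pre}
We use three classical facts.
\begin{enumerate}
\item The distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation of the system \cite{Hof}.
\item If the graph of a multifunction $F$ is a finite union of polyhedra and $F(0)\neq\emptyset$, then $\dist(w,F(0))\le C\|t\|$ for all small $t$ and all $w\in F(t)$ \cite{Rob}.
\item A nonzero vector of a subspace is \emph{elementary} if its support is minimal. Every vector $h$ of the subspace is a sum of elementary vectors that \emph{conform} to $h$, meaning that each of their nonzero entries has the sign of the corresponding entry of $h$ \cite{Roc69}.
\end{enumerate}

Let $\Gamma_1,\dots,\Gamma_{n_1}$ be monotone subsets of $\R^2$. For data $(a,\beta)\in\R^{n_1}\times\R^m$, consider the system in $(x,g,\mu)$
\begin{equation}\label{eq:sys}
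(x_i,g_i)\in\Gamma_i\ \ \forall i,\qquad A^T\mu+g=a,\qquad 0\le\mu\ \perp\ b+\beta-Ax\ge0 .
\end{equation}
The next proposition is proved by the proximity argument of \cite{CGST,HS}, applied once on each side of the duality. Part (a) is close to the theorem of \cite{FL}.

\begin{proposition}\label{prop:prox}
Let $\chi=3^{n_1/2}$. Let $(x,g,\mu)$ and $(x',g',\mu')$ solve \eqref{eq:sys} for $(a,\beta)$ and $(a',\beta')$, and let $i$ be an index for which $\Gamma_i$ is the graph of a strictly increasing function.
\begin{enumerate}
\item[(a)] If $a=a'$, then $|x_i-x_i'|\le\chi\|\beta-\beta'\|_1$.
\item[(b)] If $\beta=\beta'$, then $|g_i-g_i'|\le\chi\|a-a'\|_1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $\Delta$ for the difference between the two solutions, and let $s=b+\beta-Ax$. Monotonicity and complementarity give $\Delta x_l\Delta g_l\ge0$ and $\Delta\mu_j\Delta s_j\le0$ for all $l$ and $j$. The rows of $A$ have norm $\sqrt3$, so by Hadamard's inequality the minors of $[A,I,-I]$ and $[A^T,I,-I]$ are integers of modulus at most $\chi$. By Cramer's rule, the moduli of two nonzero entries of an elementary vector in the kernel of either matrix have ratio at most $\chi$.

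(a) Decompose $(\Delta x,\Delta s,\Delta\beta)\in\ker[A,I,-I]$ into conforming elementary vectors $(h^1,h^2,h^3)$. If $h^3=0$, then
\[
\ip{\Delta g}{h^1}=-\ip{\Delta\mu}{Ah^1}=\ip{\Delta\mu}{h^2}\le0 .
\]
Every term $\Delta g_lh^1_l$ is nonnegative, and the $i$th is positive if $h^1_i\ne0$. Hence $h^3=0$ implies $h^1_i=0$, and so $|h^1_i|\le\chi\|h^3\|_1$ for every summand. By conformity the numbers $\|h^3\|_1$ add up to $\|\Delta\beta\|_1$.

(b) Decompose $(\Delta\mu,\Delta g,\Delta a)\in\ker[A^T,I,-I]$ in the same way. If $h^3=0$, then $\ip{h^2}{\Delta x}=-\ip{h^1}{A\Delta x}=\ip{h^1}{\Delta s}\le0$. This forces $h^2_i=0$, and we conclude as in (a).
\end{proof}

For $w=(y,u,v)$, let $T(w)$ be the set of all $t=(t_1,t_2,t_3)$ with
\begin{equation}\label{eq:T}
A^Tu+Dv=t_1,\qquad Ay-b+t_2\in\NC_{\R^m_+}(u),\qquad v\in\partial q(Dy+t_3).
\end{equation}
This is the operator $\mathcal T_l$ of \cite{TJW}. Its graph is closed, and $\Omega=T^{-1}(0)$ is the set of KKT points. Since $A\mathbf 1=-\mathbf 1$, problem \eqref{eq:P} is strictly feasible for every right-hand side, and $\ip{\mathbf 1}{u}=\ip{\mathbf 1}{Dv}$ on $\Omega$. Thus $\Omega$ is nonempty and compact.

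Given $t\in T(w)$, we always write
\begin{equation}\label{eq:shift}
z=Dy+t_3,\qquad x=D^{-1}z,\qquad \lambda=\|z\|_p,\qquad \beta=AD^{-1}t_3-t_2 .
\end{equation}
The middle relation of \eqref{eq:T} then reads $0\le u\perp b+\beta-Ax\ge0$. Let $\bar w=(\bar y,\bar u,\bar v)\in\Omega$ and $\bar z=D\bar y$. Expanding the inner product gives
\begin{equation}\label{eq:mono}
\begin{aligned}
\ip{t}{w-\bar w}&=\ip{A(y-\bar y)+t_2}{u-\bar u}+\ip{z-\bar z}{v-\bar v}\\
&\ge\ip{z-\bar z}{v-\bar v}\ge0 .
\end{aligned}
\end{equation}

Suppose that $1<p<\infty$, and let $\psi_p(\alpha)=|\alpha|^{p-1}\operatorname{sign}\alpha$ act on vectors entrywise. Its inverse is $\psi_{p'}$. If $v\in\partial q(z)$, then $\lambda^{p-1}v=\psi_p(z)$, and $\|v\|_{p'}=1$ unless $z=0$. With $\omega_p(\varepsilon)=\varepsilon+\varepsilon^{p-1}$ we have
\begin{equation}\label{eq:scalar}
|\psi_p(\alpha+\varepsilon)-\psi_p(\alpha)|\le C_p\,\omega_p(|\varepsilon|)\qquad(|\alpha|\le1,\ \varepsilon\in\R).
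\end{equation}
This follows from H\"older continuity if $p\le2$ and from the mean value theorem if $p\ge2$.

We call an instance \emph{smooth} if $1<p<\infty$ and $b\not\ge0$. It then has a unique solution $\bar y\neq0$. Put $\bar\lambda=\|\bar z\|_p$, $\bar v=\psi_p(\bar z/\bar\lambda)$ and
\[
Z=\{i\mid\bar y_i=0\},\qquad N=\{i\mid\bar y_i\ne0\},\qquad \I=\{j\mid A_j\bar y=b_j\}.
\]
Then $\Omega=\{\bar y\}\times\Lambda\times\{\bar v\}$, where
\[
\Lambda=\{u\ge0\mid\supp u\subseteq\I,\ A^Tu+D\bar v=0\}.
\]
For $p\ne2$ we enlarge $\Omega$ to the polyhedron
\[
\Omega_0=\begin{cases}
\{(y,u,\bar v)\mid y_N=\bar y_N,\ Ay\le b,\ u\in\Lambda\},&p>2,\\[2pt]
\{(\bar y,u,v)\mid v_N=\bar v_N,\ u\ge0,\ \supp u\subseteq\I,\ A^Tu+Dv=0\},&p<2.
\end{cases}
\]
For $J\subseteq\{1,\dots,n_1\}$, let $P_J$ be the coordinate projector on triples that keeps $y_J$ if $p>2$, keeps $v_J$ if $p<2$, and sets all other entries to zero. Then $\Omega=\{w\in\Omega_0\mid P_Zw=0\}$. We put $P_\emptyset=0$ for every $p$.

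\begin{definition}\label{def:flat}
An instance is \emph{flat} if it is smooth, $p\neq2$ and $\Omega_0\ne\Omega$. All other instances are \emph{regular}.
\end{definition}
Explicitly, a smooth instance with $p>2$ is flat if and only if some $h\ne0$ satisfies $h_N=0$ and $A_\I h\le0$. With $p<2$ it is flat if and only if some $u\ge0$ supported in $\I$ satisfies $(A^Tu+D\bar v)_N=0$ and $(A^Tu)_Z\neq0$.

Throughout, $H$ is a fixed positive definite matrix of order $n_1$, and
\[
M=\operatorname{Diag}(H,I,I),\qquad e(w)=\dist_M(w,\Omega),\qquad f(w)=\dist_M(w,\Omega_0).
\]

\section{The primal-dual error bound}\label{sec:eb}
We first estimate $y$ and $v$ globally. We then compare $T$ with a simpler operator that vanishes on $\Omega_0$, and deduce the error bound.

\subsection{A global estimate}
\begin{proposition}\label{prop:global}
There is a constant $C$, depending only on $n$, $p$ and $D$, such that for every smooth instance, every $w$ and every $t\in T(w)$,
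\[
\|y-\bar y\|\le C\big(\rho+\lambda\,\omega_{p'}(\|t_1\|)\big),\qquad
\|v-\bar v\|\le C\big(\|t_1\|+\omega_p(\rho/\bar\lambda)\big),
\]
where $\rho=\|(t_2,t_3)\|$.
\end{proposition}
\begin{proof}
Let $\Gamma_i$ be the graph of $\Psi_i(\alpha)=D_{ii}\psi_p(D_{ii}\alpha)$, and take $\bar u\in\Lambda$. The triples
\[
(x,\lambda^{p-1}Dv,\lambda^{p-1}u)\quad\text{and}\quad(\bar y,\bar\lambda^{p-1}D\bar v,\bar\lambda^{p-1}\bar u)
\]
solve \eqref{eq:sys} for $(\lambda^{p-1}t_1,\beta)$ and $(0,0)$, respectively. The minimizer $x'$ of $\|Dx'\|_p^p/p$ subject to $Ax'\le b+\beta$, together with its multipliers, gives a solution for $(0,\beta)$. With $z'=Dx'$, Proposition \ref{prop:prox} yields
\begin{equation}\label{eq:two}
\|z'-\bar z\|\le C\rho,\qquad\|\psi_p(z)-\psi_p(z')\|\le C\lambda^{p-1}\|t_1\| .
\end{equation}
If $\lambda=0$, then $z=z'$. Otherwise $\|v-\psi_p(z'/\lambda)\|\le C\|t_1\|$, and \eqref{eq:scalar} for $p'$ gives $\|z-z'\|\le C\lambda\omega_{p'}(\|t_1\|)$. This proves the first estimate.

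Put $\alpha=\lambda^{p-1}$, $\bar\alpha=\bar\lambda^{p-1}$ and $h=\alpha v-\bar\alpha\bar v=\psi_p(z)-\psi_p(\bar z)$. By \eqref{eq:two} and \eqref{eq:scalar},
\[
\|h\|_{p'}\le C\big(\alpha\|t_1\|+\bar\alpha\,\omega_p(\rho/\bar\lambda)\big).
\]
Since $\|\alpha v\|_{p'}=\alpha$ and $\|\bar\alpha\bar v\|_{p'}=\bar\alpha$, we have $|\alpha-\bar\alpha|\le\|h\|_{p'}$. The identities $\alpha(v-\bar v)=h+(\bar\alpha-\alpha)\bar v$ and $\bar\alpha(v-\bar v)=h+(\bar\alpha-\alpha)v$ now give $\max\{\alpha,\bar\alpha\}\|v-\bar v\|_{p'}\le2\|h\|_{p'}$. The second estimate follows.
\end{proof}

In particular, if $w$ lies in a bounded set and $t$ is small, then $(y,z,v)$ is close to $(\bar y,\bar z,\bar v)$. By complementarity, $\supp u\subseteq\I$ in that case.

\subsection{The exact exponent}
Consider a smooth instance with $p\neq2$. If $p>2$, put $q_0(z)=\|z_N\|_p$. If $p<2$, put $q_0(z)=\|z_N\|_p$ when $z_Z=0$, and $q_0(z)=+\infty$ otherwise. Define $T_0$ by \eqref{eq:T} with $q_0$ in place of $q$.

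Every point of $\Omega_0$ is a zero of $T_0$. The only condition that needs checking is complementarity for $p>2$, and it follows from $\ip{u}{Ay-b}=-\ip{D\bar v}{y-\bar y}=0$. The computation \eqref{eq:mono} therefore gives
\begin{equation}\label{eq:mono0}
\ip{\hat t}{\hat w-w^\circ}\ge0\qquad(\hat t\in T_0(\hat w),\ w^\circ\in\Omega_0).
\end{equation}
For $t\in T(w)$, let $s=z_Z$ if $p>2$ and $s=v_Z$ if $p<2$. Clearly
\begin{equation}\label{eq:s}
\|s\|\le C(\|P_Zw\|+\|t\|),\quad\|P_Zw\|\le C(\|s\|+\|t\|),\quad\|P_Zw\|\le Ce(w).
\end{equation}

\begin{proposition}\label{prop:compare}
Let the instance be smooth with $p\ne2$, and let $\W$ be bounded. There are $\varepsilon_0,C>0$ such that the following hold whenever $w\in\W$, $t\in T(w)$ and $\|t\|\le\varepsilon_0$.
\begin{enumerate}
\item[(a)] There exist $\hat w$ and $\hat t\in T_0(\hat w)$ with $\|\hat w-w\|+\|\hat t-t\|\le C\|s\|^{r-1}$.
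\item[(b)] $f(w)\le C(\|t\|+\|s\|^{r-1})$.
\item[(c)] $\|s\|^r\le C\ip{t}{w-\bar w}$ for every $\bar w\in\Omega$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Proposition \ref{prop:global}, a small $\varepsilon_0$ makes $s$ small and $(z,v)$ close to $(\bar z,\bar v)$.

(a) Put $\hat z_N=z_N$ and $\hat v_N=v_N/\|v_N\|_{p'}=\psi_p(z_N/\|z_N\|_p)$. Put $(\hat z_Z,\hat v_Z)=(z_Z,0)$ if $p>2$ and $(\hat z_Z,\hat v_Z)=(0,v_Z)$ if $p<2$. Then $\hat v\in\partial q_0(\hat z)$, and
\[
\|\hat v_N-v_N\|_{p'}=1-\|v_N\|_{p'}\le\|v_Z\|_{p'}^{p'} .
\]
We also have $v_Z=\psi_p(z_Z/\lambda)$ and $z_Z=\lambda\psi_{p'}(v_Z)$. In both cases it follows that $\|\hat z-z\|+\|\hat v-v\|\le C\|s\|^{r-1}$. Take $\hat w=(y,u,\hat v)$ and $\hat t=(t_1+D(\hat v-v),\,t_2,\,\hat z-Dy)$.

(b) For $i\in N$ let $\Gamma_i$ be the graph of $\Psi_i$ as before. For $i\in Z$ let $\Gamma_i=\R\times\{0\}$ if $p>2$ and $\Gamma_i=\{0\}\times\R$ if $p<2$. Define $\hat x$ and $\hat\beta$ from $(\hat w,\hat t)$ as in \eqref{eq:shift}, and put $\hat\alpha=\|z_N\|_p^{p-1}$. Then $(\hat x,\hat\alpha D\hat v,\hat\alpha u)$ solves \eqref{eq:sys} for $(\hat\alpha\hat t_1,\hat\beta)$. The solution for $(0,0)$ used in the previous proof is still a solution.

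Now minimize $\|(Dx')_N\|_p^p/p$ subject to $Ax'\le b+\hat\beta$, with the extra constraint $x'_Z=0$ if $p<2$. The feasible polyhedron contains $\hat x$, and its projection onto the coordinates in $N$ is closed. Hence a minimizer $x'$ exists. Together with its multipliers it solves \eqref{eq:sys} for $(0,\hat\beta)$. Proposition \ref{prop:prox} gives
\[
|x_i'-\bar y_i|+|\Psi_i(\hat x_i)-\Psi_i(x_i')|\le C\|\hat t\|\qquad(i\in N).
\]
The function $\Psi_i^{-1}$ is Lipschitz near $\Psi_i(\bar y_i)\neq0$, so $\|\hat x_N-\bar y_N\|\le C\|\hat t\|$. The map $z_N\mapsto\psi_p(z_N/\|z_N\|_p)$ is smooth near $\bar z_N$, and therefore
\[
\|y_N-\bar y_N\|+\|\hat v_N-\bar v_N\|\le C\|\hat t\| .
\]
Moreover $u\ge0$, $\supp u\subseteq\I$, $Ay-b\le-\hat t_2$ and $A^Tu+D\hat v=\hat t_1$. Finally, $\hat v_Z=0$ if $p>2$, and $(Dy+\hat t_3)_Z=0$ if $p<2$. So $\hat w$ violates the linear system defining $\Omega_0$ by at most $C\|\hat t\|$. Hoffman's bound gives $f(\hat w)\le C\|\hat t\|$, and (b) follows from (a).

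(c) By \eqref{eq:mono},
\[
\ip{t}{w-\bar w}\ge(\lambda-\ip{z}{\bar v})+(\bar\lambda-\ip{\bar z}{v})\ge(\lambda-\|z_N\|_p)+\bar\lambda(1-\|v_N\|_{p'}).
\]
Since $1-(1-\alpha)^\theta\ge\theta\alpha$ for $\alpha,\theta\in[0,1]$, the right-hand side is at least
\[
\frac{\|z_Z\|_p^p}{p\lambda^{p-1}}+\frac{\bar\lambda\|v_Z\|_{p'}^{p'}}{p'}\ge c\|s\|^r.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:eb}
Let $p\in[1,\infty]$, let the instance be arbitrary, and let $\W$ be bounded. There is $\kappa>0$ such that the following hold for all $w\in\W$ and $t\in T(w)$.
\begin{enumerate}
\item[(i)] If the instance is regular, then $e(w)\le\kappa\|t\|$.
\item[(ii)] If it is flat, then $e(w)\le\kappa\|t\|^{1/(r-1)}$. No bound with a larger exponent holds in any neighborhood of any KKT point.
\item[(iii)] If it is smooth and $p\neq2$, then $e(w)\le\kappa(\|t\|+\|P_Zw\|)$.
\end{enumerate}
\end{theorem}
\begin{proof}
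Since $e$ is bounded on $\W$, it suffices to treat small $t$. For $p=1,\infty$ the graph of $T$ is a finite union of polyhedra, and Robinson's theorem gives (i).

Next let $1<p<\infty$ and $b\ge0$. Then $\Omega$ consists of the points $(0,u,v)$ for which $(u,v)$ is feasible for \eqref{eq:D} and $u_j=0$ whenever $b_j>0$. For $t\in T(w)$,
\[
\lambda=\ip{Dv}{x}=\ip{t_1}{x}-\ip{u}{b+\beta}\le\ip{t_1}{x}-\ip{u}{\beta}\le C\|t\| .
\]
Hence $\|y\|\le C\|t\|$, and for small $t$ we have $u_j=0$ whenever $b_j>0$. Put $v'=v-D^{-1}t_1$ and $\alpha=\max\{1,\|v'\|_{p'}\}\le1+C\|t\|$. The point $(0,u/\alpha,v'/\alpha)$ lies in $\Omega$ and within $C\|t\|$ of $w$. So (i) holds here too.

Now let the instance be smooth. Since $u\ge0$ and $\supp u\subseteq\I$, Hoffman's bound gives $\dist(u,\Lambda)\le C(\|t_1\|+\|v-\bar v\|)$. Note that $\min\{p-1,p'-1\}=1/(r-1)$. Proposition \ref{prop:global} thus yields $e(w)\le C\|t\|^{1/(r-1)}$. This proves the bound in (ii), and also (i) for $p=2$.

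Let $p\neq2$. Hoffman's bound for $\Omega=\Omega_0\cap\ker P_Z$ gives $e(w)\le C(f(w)+\|P_Zw\|)$. With Proposition \ref{prop:compare}(b) and \eqref{eq:s}, this proves (iii). If $\Omega_0=\Omega$, the same two estimates give $e(w)\le C(\|t\|+e(w)^{r-1})$. Here $r>2$ and $e(w)$ is small, so the last term can be absorbed. This completes (i).

It remains to prove sharpness. Let the instance be flat, and take $\bar w\in\Omega$ and $w^*\in\Omega_0\setminus\Omega$. For small $\varepsilon>0$ the point $(y,u,v)=\bar w+\varepsilon(w^*-\bar w)$ lies in $\Omega_0$, and its image under $P_Z$ is $\varepsilon P_Zw^*\ne0$. If $p>2$, put
\[
w_\varepsilon=(y,u,\nabla q(Dy)),\qquad t_\varepsilon=\big(D(\nabla q(Dy)-\bar v),0,0\big).
\]
If $p<2$, put
\[
w_\varepsilon=\big(\bar y,u/\|v\|_{p'},v/\|v\|_{p'}\big),\qquad t_\varepsilon=\big(0,0,\bar\lambda\psi_{p'}(v)-\bar z\big).
\]
In both cases $t_\varepsilon\in T(w_\varepsilon)$, $w_\varepsilon\to\bar w$ and $e(w_\varepsilon)\ge c\varepsilon$. Also $\|t_\varepsilon\|\le C\varepsilon^{r-1}$, because $y_N=\bar y_N$ in the first case and $v_N=\bar v_N$ in the second. This excludes every exponent above $1/(r-1)$.
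\end{proof}

\subsection{The occurrence of flat instances}
\begin{example}\label{ex:flat}
Let $n\ge5$ and $D=I$, and keep all triangle inequalities. Take $\tilde x_{12}=5$, $\tilde x_{13}=\tilde x_{23}=1$, $\tilde x_{45}=6$, and all other entries equal to $3$. Every feasible $y$ has $y_{13}+y_{23}-y_{12}\ge3$. By H\"older's inequality, the feasible vector $\bar y=\mathbf e_{13}+\mathbf e_{23}-\mathbf e_{12}$ is therefore optimal for every $p$.

For $2<p<\infty$ the direction $h=-\mathbf e_{45}$ shows that the instance is flat. The row $\mathbf e_{45}-\mathbf e_{14}-\mathbf e_{15}$ is active and supported in $Z$. Increasing its multiplier shows that the instance is flat for $1<p<2$ as well.

If we take $\tilde x_{45}=3$ instead, then only one row is active, and it is supported in $N$. This persists for nearby data, since the solution of the problem with that single row depends continuously on $\tilde x$. So for $2<p<\infty$ the flat instances contain an open set.
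\end{example}

\begin{proposition}\label{prop:generic}
Fix $A$, $D$ and $1<p<\infty$. For almost every $\tilde x$ with $A\tilde x\not\le0$ we have $A_{\I,Z}=0$. For such data the instance is regular if $p\le2$. If $p>2$, it is regular exactly when the solution changes every entry of $\tilde x$.
\end{proposition}
\begin{proof}
Suppose that $i\in Z$ and that the $i$th column of $A_\I$ is nonzero. Then $\bar x=\tilde x+\bar y$ lies in $\ker A_\I$. The vector $g=D\psi_p(D\bar y)$ lies in $L=\{g\in\operatorname{range}A_\I^T\mid g_i=0\}$, and
\[
\tilde x=\bar x-D^{-1}\psi_{p'}(D^{-1}g).
\]
The space $\ker A_\I\times L$ has dimension $n_1-1$. The sign pattern of $g$ splits it into finitely many relatively open subsets of subspaces. The displayed map is smooth on each of them, so its image is a null set. There are finitely many pairs $(\I,i)$, which proves the first claim. The others follow from the explicit form of Definition \ref{def:flat}.
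\end{proof}

\section{PALM for every $\ell_p$ norm}\label{sec:palm}
In this section we determine the rate of PALM and then remove its slow behavior on flat instances.

\subsection{PALM}
Fix penalties $\sigma_k\ge\sigma_0>0$ and summable tolerances $\delta_k\in[0,1/2]$. We describe a step that depends on an index set $J$, called its \emph{anchor set}. Write $P_J=\operatorname{Diag}(Q_J,0,R_J)$ and define
\begin{align*}
\phi_{k,J}(y)={}&\frac12\|Q_Jy\|^2+\frac{\|y-y^k\|_H^2}{2\sigma_k}
+\max_{u\ge0}\Big\{\ip{u}{Ay-b}-\frac{\|u-u^k\|^2}{2\sigma_k}\Big\}\\
&+\max_{v\in\B}\Big\{\ip{v}{Dy}-\frac12\|R_Jv\|^2-\frac{\|v-v^k\|^2}{2\sigma_k}\Big\}.
\end{align*}
Let $u(y)$ and $v(y)$ be the two maximizers. The function $\phi_{k,J}$ is strongly convex, and it has the Lipschitz gradient
\[
\nabla\phi_{k,J}(y)=A^Tu(y)+Dv(y)+Q_Jy+\sigma_k^{-1}H(y-y^k).
\]
A \emph{$J$-step} from $w^k$ returns a point $w^+=(y^+,u(y^+),v(y^+))$ such that
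\begin{equation}\label{eq:crit}
\sigma_k\|\nabla\phi_{k,J}(y^+)\|_{H^{-1}}\le\delta_k\Delta_k,\qquad\text{where }\Delta_k=\|w^+-w^k\|_M .
\end{equation}

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{\textbf{Algorithm 1 (PALM).} Choose $w^0$. For $k=0,1,\dots$, let $w^{k+1}$ be the result of an $\emptyset$-step from $w^k$.}}
\medskip

This is the method of \cite{TJW} with a constant proximal matrix, which is the choice implemented there. Their criterion $(B')$ implies \eqref{eq:crit}.

Put $\xi=(\sigma_kH^{-1}\nabla\phi_{k,J}(y^+),0,0)$, so that $\|\xi\|_M\le\delta_k\Delta_k$. The optimality conditions of the two maximizations give
\begin{equation}\label{eq:step}
t:=\sigma_k^{-1}M(w^k+\xi-w^+)\in T(w^+)+P_Jw^+,\qquad\sigma_k\|t\|\le C\Delta_k .
\end{equation}
For $\bar w\in\Omega$, expand $\|(w^k-w^+)+(w^+-\bar w)\|_M^2$ and bound the term containing $\xi$ by $2\|\xi\|_M\|w^+-\bar w\|_M\le\delta_k(\Delta_k^2+\|w^+-\bar w\|_M^2)$. We obtain
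\begin{equation}\label{eq:basic}
(1-\delta_k)\big(\|w^+-\bar w\|_M^2+\Delta_k^2\big)+2\sigma_k\ip{t}{w^+-\bar w}\le\|w^k-\bar w\|_M^2 .
\end{equation}
Write $e_k=e(w^k)$. Suppose that $J=\emptyset$, or that the instance is smooth with $p\neq2$ and $J\subseteq Z$. Then $P_J\bar w=0$, so the inner product in \eqref{eq:basic} is nonnegative by \eqref{eq:mono}. Hence
\begin{equation}\label{eq:fejer}
(1-\delta_k)\big(e(w^+)^2+\Delta_k^2\big)\le e_k^2 .
\end{equation}

\subsection{The convergence rate of PALM}
\begin{proposition}\label{prop:conv}
Suppose that each $w^{k+1}$ results from a $J_k$-step from $w^k$, and that $\sigma_k\|P_{J_k}w^{k+1}\|\le\tau_k$ with $\sum\tau_k<\infty$. Then $w^k$ converges to a point of $\Omega$.
\end{proposition}
\begin{proof}
Fix $\bar w\in\Omega$ and put $a_k=\|w^k-\bar w\|_M^2$. By \eqref{eq:mono} and \eqref{eq:step},
\[
\sigma_k\ip{t}{w^{k+1}-\bar w}\ge\sigma_k\ip{P_{J_k}w^{k+1}}{w^{k+1}-\bar w}\ge-\tau_k\|\bar w\| .
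\]
So \eqref{eq:basic} gives $a_{k+1}+\Delta_k^2\le(1+2\delta_k)(a_k+2\tau_k\|\bar w\|)$. By summability, $a_k$ converges and $\Delta_k\to0$. The elements $t-P_{J_k}w^{k+1}$ of $T(w^{k+1})$ therefore tend to zero, and every cluster point of $w^k$ lies in $\Omega$. Taking $\bar w$ to be a cluster point gives $a_k\to0$.
\end{proof}

\begin{proposition}\label{prop:descent}
Let the instance be smooth with $p\neq2$, and let $\W$ be bounded. There are $c,\kappa>0$ such that every $J$-step with $J\subseteq Z$ and $w^+\in\W$ satisfies
\begin{equation}\label{eq:descent}
(1-\delta_k)e(w^+)^2+c\,\sigma_ke(w^+)^r\le e_k^2 .
\end{equation}
If $J=Z$, it also satisfies $\sigma_ke(w^+)\le\kappa\Delta_k$.
\end{proposition}
\begin{proof}
Put $t'=t-P_Jw^+\in T(w^+)$. For $\bar w\in\Omega$,
\begin{equation}\label{eq:split}
\ip{t}{w^+-\bar w}=\ip{t'}{w^+-\bar w}+\|P_Jw^+\|^2,
\end{equation}
and both terms are nonnegative. If $\|t'\|\le\varepsilon_0$, then Theorem \ref{thm:eb}(iii), \eqref{eq:s} and Proposition \ref{prop:compare}(c) give $e(w^+)^r\le C(\|t'\|^2+\ip{t'}{w^+-\bar w})$. For larger $t'$ this holds because $\W$ is bounded. By \eqref{eq:split} and \eqref{eq:step},
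\[
\sigma_ke(w^+)^r\le C\sigma_k\big(\|t\|^2+\ip{t}{w^+-\bar w}\big)\le C\big(\Delta_k^2+\sigma_k\ip{t}{w^+-\bar w}\big).
\]
Inserting this in \eqref{eq:basic}, with $\bar w$ nearest to $w^k$, proves \eqref{eq:descent}.

Let $J=Z$ and take $\bar w$ nearest to $w^+$ in \eqref{eq:split}. Then $\|P_Zw^+\|^2\le C\|t\|e(w^+)$. By Theorem \ref{thm:eb}(iii),
\[
e(w^+)\le C(\|t\|+\|P_Zw^+\|)\le C\|t\|+C\sqrt{\|t\|e(w^+)} .
\]
Hence $e(w^+)\le C\|t\|\le C\Delta_k/\sigma_k$.
\end{proof}

\begin{theorem}\label{thm:rate}
Every sequence generated by Algorithm 1 converges to a KKT point. Put $S_k=\sum_{j<k}\sigma_j$ for $k\ge1$.
\begin{enumerate}
\item[(i)] If the instance is regular, there is $\kappa>0$ such that, for all $k$,
\begin{equation}\label{eq:linear}
e_{k+1}\le\frac{\kappa}{\sqrt{(1-\delta_k)(\kappa^2+\sigma_k^2)}}\;e_k .
\end{equation}
\item[(ii)] If it is flat and $\sup_{k\ge1}S_{k+1}/S_k<\infty$, then $e_k=O(S_k^{-1/(r-2)})$.
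\item[(iii)] If it is flat, there are $\bar\delta>0$ and an open set $G$ whose closure contains $\Omega$, both depending only on the instance, $H$ and $\sigma_0$, such that
\[
\inf_{k\ge1}S_k^{1/(r-2)}e_k>0
\]
whenever $w^0\in G$ and $\sum\delta_k\le\bar\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Convergence follows from Proposition \ref{prop:conv}. In case (i), Theorem \ref{thm:eb}(i) and \eqref{eq:step} give $\sigma_ke_{k+1}\le\kappa\Delta_k$. Then \eqref{eq:fejer} gives \eqref{eq:linear}.

(ii) Put $\gamma=r/2-1$ and $a_k=e_k^2\prod_{j<k}(1-\delta_j)$. The products are bounded away from zero, so \eqref{eq:descent} gives $a_{k+1}+c\sigma_ka_{k+1}^{1+\gamma}\le a_k$. By the mean value theorem and the hypothesis on $S_k$,
\[
S_k^{-1/\gamma}-S_{k+1}^{-1/\gamma}\le C\sigma_kS_{k+1}^{-1-1/\gamma}.
\]
For large $L$ the sequence $a_k'=LS_k^{-1/\gamma}$ therefore satisfies $a_1'\ge a_1$ and $a'_{k+1}+c\sigma_k(a'_{k+1})^{1+\gamma}\ge a_k'$. By induction $a_k\le a_k'$, which is (ii).

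(iii) Write $f_k=f(w^k)$. We shall take
\[
G=\{w\mid e(w)<\varepsilon,\ f(w)<\eta e(w)\}
\]
for suitable $\varepsilon,\eta>0$. This set is open. It contains $\bar w+\alpha(w^*-\bar w)$ for $\bar w\in\Omega$, $w^*\in\Omega_0\setminus\Omega$ and small $\alpha>0$, so its closure contains $\Omega$.

Let $e_0<\varepsilon\le1$ and $\sum\delta_k\le\bar\delta\le1/2$. By \eqref{eq:fejer}, $e_{k+1}^2+\Delta_k^2\le2\varepsilon^2$ for all $k$. The vector $t$ in \eqref{eq:step} thus has norm at most $C\varepsilon$. For small $\varepsilon$, Proposition \ref{prop:compare} applies to $(w^{k+1},t)$ with $\W=\{w\mid e(w)\le2\}$, and its constants do not depend on $\varepsilon$ or $\bar\delta$. Part (b) and \eqref{eq:s} give
\begin{equation}\label{eq:f}
f_{k+1}\le C_1\big(\Delta_k/\sigma_k+e_{k+1}^{r-1}\big).
\end{equation}

\emph{A one-step inequality.} Take $(\hat w,\hat t)$ from Proposition \ref{prop:compare}(a) and put
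\[
\varrho=\|\xi\|_M+\|\hat w-w^{k+1}\|_M+\sigma_k\|M^{-1}(\hat t-t)\|_M .
\]
Since $\|s\|^{r-1}\le C(e_{k+1}^{r-1}+\|t\|^{r-1})$ and $\sigma_k\|t\|\le C\Delta_k$,
\begin{equation}\label{eq:rho}
\varrho\le(\bar\delta+C\varepsilon^{r-2})\Delta_k+C\sigma_ke_{k+1}^{r-1}.
\end{equation}
Let $w^\circ\in\Omega_0$ be nearest to $w^k$, and put $h=\hat w-w^\circ$ and $h'=\sigma_kM^{-1}\hat t$. By \eqref{eq:mono0}, $\|h\|_M^2+\|h'\|_M^2\le\|h+h'\|_M^2$. By \eqref{eq:step},
\[
f_{k+1}\le\|h\|_M+\varrho,\qquad\Delta_k\le\|h'\|_M+\varrho,\qquad\|h+h'\|_M\le f_k+\varrho .
\]
Hence $(f_{k+1}^2+\Delta_k^2)^{1/2}\le f_k+3\varrho$.

Put $L=C_1/\sigma_0$ and define $\eta$ by $3\eta=\sqrt{L^2+1}-L$. By \eqref{eq:f}, the number $f'=\max\{f_{k+1}-C_1e_{k+1}^{r-1},0\}$ is at most $L\Delta_k$. The function $\alpha\mapsto\sqrt{\alpha^2+\Delta_k^2}-\alpha$ is nonincreasing, so
\[
f'+3\eta\Delta_k\le\sqrt{(f')^2+\Delta_k^2}\le f_k+3\varrho .
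\]
Choose $\bar\delta$ and $\varepsilon$ so small that the coefficient of $\Delta_k$ in \eqref{eq:rho} is at most $\eta/3$. Then
\begin{equation}\label{eq:key}
f_{k+1}+2\eta\Delta_k\le f_k+C_2\sigma_ke_{k+1}^{r-1}.
\end{equation}

\emph{Invariance.} Suppose that $f_k\le\eta e_k$. Since $e_k\le e_{k+1}+\Delta_k$, \eqref{eq:key} gives $f_{k+1}+\eta\Delta_k\le\eta e_{k+1}+C_2\sigma_ke_{k+1}^{r-1}$. Bounding $\Delta_k$ from below by \eqref{eq:f}, we get
\[
(1+\eta\sigma_k/C_1)f_{k+1}\le\eta e_{k+1}+(C_2+\eta)\sigma_ke_{k+1}^{r-1}.
\]
Decrease $\varepsilon$ until $(C_2+\eta)(2\varepsilon)^{r-2}\le\eta^2/C_1$. The right-hand side is then at most $(1+\eta\sigma_k/C_1)\eta e_{k+1}$. Thus $w^0\in G$ implies $f_k\le\eta e_k$ for all $k$.

\emph{The lower bound.} Put $\Phi_k=2\eta e_k-f_k$, so that $\eta e_k\le\Phi_k\le2\eta e_k$ and $\Phi_0>0$. By \eqref{eq:key} and $e_k\le e_{k+1}+\Delta_k$,
\[
\Phi_k\le\Phi_{k+1}+C_3\sigma_k\Phi_{k+1}^{r-1}.
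\]
In particular every $\Phi_k$ is positive. Convexity of $\alpha\mapsto\alpha^{2-r}$ gives
\[
\Phi_{k+1}^{2-r}-\Phi_k^{2-r}\le(r-2)\Phi_{k+1}^{1-r}(\Phi_k-\Phi_{k+1})\le(r-2)C_3\sigma_k .
\]
Summing yields $\Phi_k^{2-r}\le\Phi_0^{2-r}+(r-2)C_3S_k$. Since $S_k\ge\sigma_0$, this proves (iii).
\end{proof}

\begin{remark}
For the runs in (iii), a constant penalty gives $e_k=\Theta(k^{-1/(r-2)})$. The choice $\sigma_k=\sigma_0\theta^k$ with $\theta>1$ gives $e_k=\Theta(\theta^{-k/(r-2)})$, which is not superlinear.

Proximal point rates under H\"older error bounds go back to \cite{Luq,LM}. Combining Theorem \ref{thm:eb}(ii) with \eqref{eq:fejer} in that manner would give only $O(k^{-1/(2r-4)})$. The better rate comes from Proposition \ref{prop:compare}(c). For rates under an assumed growth inequality of this kind, with sharpness shown on a scalar example, see \cite[Section 8.4]{JSY}. Part (iii) applies to every flat instance.
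\end{remark}

\subsection{An anchored PALM}
Proposition \ref{prop:descent} shows that $Z$-steps contract on flat instances too, but $Z$ is not known in advance. Identifying an index set by means of an error bound is an idea of Facchinei, Fischer and Kanzow \cite{FFK}. Here the thresholds must be summable, so that wrong guesses do not destroy convergence. They must also sometimes exceed the error, which may decay like an arbitrarily small power of $1/k$. The following sequence does both. Write $k+1=2^j+i$ with integers $j\ge0$ and $0\le i<2^j$, and put
\[
\tau_k=(j+1)^{-2}(i+1)^{-2}.
\]
Then $\sum\tau_k\le(\pi^2/6)^2$. If $2^j+l=2^{j'}+i'$ with $l\ge0$ and $0\le i'<2^{j'}$, then $i'\le l$ and $j'\le j+l$. Therefore
\begin{equation}\label{eq:tau}
\tau_{2^j-1+l}\ge(j+1)^{-2}(l+1)^{-4}\qquad(j,l\ge0).
\end{equation}

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{\textbf{Algorithm 2 (anchored PALM).} If $p\in\{1,2,\infty\}$ or $b\ge0$, run Algorithm 1. Otherwise choose $w^0$ and, for $k=0,1,\dots$, do the following.
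\begin{description}
\item[Step 1] Put $Z_k=\{i\mid|y_i^k|\le\tau_k\}$ if $p>2$, and $Z_k=\{i\mid|v_i^k|\le\tau_k\}$ if $p<2$.
\item[Step 2] Compute a trial point $w^+$ by a $Z_k$-step from $w^k$.
\item[Step 3] If $\sigma_k\|P_{Z_k}w^+\|\le\tau_k$, accept $w^{k+1}=w^+$. Otherwise obtain $w^{k+1}$ by an $\emptyset$-step from $w^k$.
\end{description}}}
\medskip

\begin{theorem}\label{thm:anchor}
For every $p\in[1,\infty]$, every instance and every $w^0$, the sequence generated by Algorithm 2 converges to a KKT point. There are $k_0$ and $\kappa$ such that each iteration $k\ge k_0$ solves only one subproblem and satisfies \eqref{eq:linear}. In particular, $e_k\to0$ Q-linearly for every constant penalty, and Q-superlinearly if $\sigma_k\to\infty$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:rate}(i) we may assume that the instance is smooth and $p\neq2$. Proposition \ref{prop:conv} gives convergence. No entry of $\bar y_N$ or $\bar v_N$ is zero and $\tau_k\to0$, so $Z_k\subseteq Z$ for all $k$ beyond some $k_1$.

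For these $k$, \eqref{eq:fejer} shows that the trial points are bounded. Proposition \ref{prop:descent} thus applies to the trial points and to the iterates. In \eqref{eq:descent} we may replace $\sigma_k$ by $\sigma_0$. The comparison argument in the proof of Theorem \ref{thm:rate}(ii) then gives
\begin{equation}\label{eq:poly}
e_k=O(k^{-1/(r-2)}).
\end{equation}
Take $\kappa$ from Proposition \ref{prop:descent}. Increase $k_1$ so that the factor in \eqref{eq:linear} is at most some $\mu<1$ for all $k\ge k_1$.

We claim that there is $c_0>0$ such that, if $k\ge k_1$ and $e_k\le c_0\tau_k$, then the trial point is accepted and \eqref{eq:linear} holds. Indeed, $\|P_Zw^k\|\le Ce_k\le\tau_k$ when $c_0$ is small, so $Z_k=Z$. By Proposition \ref{prop:descent} and \eqref{eq:fejer},
\[
\sigma_k\|P_Zw^+\|\le C\sigma_ke(w^+)\le C\kappa\Delta_k\le\sqrt2\,C\kappa e_k\le\tau_k
\]
when $c_0$ is small. So $w^+$ is accepted, and \eqref{eq:linear} follows from $\sigma_ke_{k+1}\le\kappa\Delta_k$ and \eqref{eq:fejer}.

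Let $L=\sup_{l\ge0}\mu^l(l+1)^4$. By \eqref{eq:poly} there is $k_0=2^j-1\ge k_1$ with $e_{k_0}\le c_0L^{-1}(j+1)^{-2}$. The claim and \eqref{eq:tau} now give, by induction on $l$,
\[
e_{k_0+l}\le\mu^le_{k_0}\le c_0(j+1)^{-2}(l+1)^{-4}\le c_0\tau_{k_0+l}.
\]
Hence the claim applies at every $k\ge k_0$.
\end{proof}

\section{Theoretical results on nondegeneracy}\label{sec:nd}
Fix $(\bar y,\bar u,\bar v)\in\Omega$ and put $K=\supp\bar u$. The dual nondegeneracy condition at $(\bar u,\bar v)$ is
\[
A^T\operatorname{lin}\mathcal T_{\R^m_+}(\bar u)+D\operatorname{lin}\mathcal T_{\B}(\bar v)=\R^{n_1},
\]
where $\operatorname{lin}$ denotes the lineality space. By taking orthogonal complements, it is equivalent to
\begin{equation}\label{eq:nd}
A_Kh=0,\quad Dh\in\spn\NC_\B(\bar v)\quad\Longrightarrow\quad h=0 .
\end{equation}

\subsection{Nondegeneracy and the generalized Hessian}
For $\sigma>0$, the generalized Hessian of the augmented Lagrangian used in \cite{TJW} is the set $\hat\partial^2\varphi(\bar y)$ of matrices $\sigma A^TUA+\sigma DVD$ with
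\[
U\in\partial\Pi_{\R^m_+}(\bar u+\sigma(A\bar y-b)),\qquad V\in\partial\Pi_\B(\bar v+\sigma\bar z).
\]
Here $\partial$ is Clarke's generalized Jacobian. The set is called nonsingular if all its elements are. For $p=1,2,\infty$, \cite[Theorem 4.1]{TJW} states that this is equivalent to \eqref{eq:nd}.

\begin{theorem}\label{thm:hess}
For a smooth instance, \eqref{eq:nd} holds at every dual solution. If $1<p\le2$, then $\hat\partial^2\varphi(\bar y)$ is nonsingular. If $2<p<\infty$, it is nonsingular if and only if the columns of $A_{K,Z}$ are linearly independent.
\end{theorem}
\begin{proof}
If $A_Kh=0$, then
\begin{equation}\label{eq:orth}
\ip{\bar v}{Dh}=-\ip{\bar u}{Ah}=0 .
\end{equation}
Since $\spn\NC_\B(\bar v)=\spn\{\bar z\}$ and $\ip{\bar v}{\bar z}=\bar\lambda>0$, condition \eqref{eq:nd} follows.

Each $U$ is diagonal, with entries in $[0,1]$ that equal $1$ on $K$, and the indicator of $K$ is an admissible diagonal. Each $V$ is symmetric and positive semidefinite. Hence nonsingularity means that $A_Kh=0$ and $Dh\in\ker V$ imply $h=0$.

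Let $p\le2$. We use the standard argument for projections onto smooth bodies \cite{Hol}. The map $(v,\alpha)\mapsto v+\alpha\psi_{p'}(v)$, defined for $\|v\|_{p'}=1$ and $\alpha>0$, is $C^1$. Its derivative at $(\bar v,\sigma\bar\lambda)$ is
\[
(\dot v,\dot\alpha)\mapsto\big(I+\sigma\bar\lambda\psi_{p'}'(\bar v)\big)\dot v+\dot\alpha\bar z/\bar\lambda\qquad(\dot v\perp\bar z).
\]
Taking the inner product with $\dot v$ shows that this derivative is injective. So the map is a local diffeomorphism, and $\Pi_\B$ is the first component of its inverse. Thus $V$ is unique and $\ker V=\spn\{\bar z\}$. Nonsingularity follows from \eqref{eq:nd}.

Let $p>2$. Then $q$ is $C^2$ near $\sigma\bar z$, with Hessian
\[
E=\frac{p-1}{\sigma\bar\lambda}\Big(\operatorname{diag}\big(|\bar z_i/\bar\lambda|^{p-2}\big)-\bar v\bar v^T\Big)
\]
at that point. Moreau's identity and the inverse function theorem give $V=I-(I+E)^{-1}$, so $\ker V=\ker E$. By the equality case of the Cauchy--Schwarz inequality, this kernel consists of the vectors whose $N$-part is a multiple of $\bar z_N$. For $Dh$ with $A_Kh=0$, that multiple is zero by \eqref{eq:orth}. Nonsingularity therefore means that $A_Kh=0$ and $h_N=0$ imply $h=0$.
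\end{proof}

Example \ref{ex:flat} has a multiplier supported on the single row $\mathbf e_{12}-\mathbf e_{13}-\mathbf e_{23}$, and for it $A_{K,Z}=0$. So the equivalence of \cite[Theorem 4.1]{TJW} fails for every $2<p<\infty$. The last line of the proof also shows that adding the anchor term $Q_Z$ makes every element of $\hat\partial^2\varphi(\bar y)$ positive definite.

\subsection{Nondegeneracy and uniqueness when $p=1$ or $p=\infty$}
In \cite[Theorem 4.8]{TJW}, uniqueness of the primal solution is stated to be equivalent to \eqref{eq:nd}, with no restriction on the dual solution. A restriction is needed.

\begin{example}\label{ex:counter}
Let $n=4$ and $D=I$, and write $a_k=\mathbf e_{12}-\mathbf e_{1k}-\mathbf e_{2k}$ for $k=3,4$.

Let $p=1$, $\tilde x_{12}=3$, and all other entries be $1$. Take $\bar y=-\mathbf e_{12}$. For $\alpha\in[0,1]$, the multipliers $\alpha$ and $1-\alpha$ on the rows $a_3$ and $a_4$, with $\bar v=-\alpha a_3-(1-\alpha)a_4$, give a KKT point. For $\alpha=1/2$ we have $\spn\NC_\B(\bar v)=\spn\{\mathbf e_{12}\}$, so \eqref{eq:nd} holds. For $\alpha=1$ the vector $h=\mathbf e_{13}-\mathbf e_{23}$ violates \eqref{eq:nd}.

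Let $p=\infty$, $\tilde x_{12}=\tilde x_{34}=5$, and all other entries be $1$. Take $\bar y_{12}=\bar y_{34}=-1$ and all other entries of $\bar y$ equal to $1$. Four rows are active. The multiplier $1/12$ on each of them, with $\bar v=\bar y/6$, gives a KKT point. Here $\spn\NC_\B(\bar v)=\spn\{\bar y\}$ and $\ip{a_3}{\bar y}\ne0$, so \eqref{eq:nd} holds. The multiplier $1/3$ on $a_3$ alone, with $\bar v=-a_3/3$, gives another KKT point. There both $\bar y$ and $\bar y+\mathbf e_{34}$ lie in $\NC_\B(\bar v)$, so $h=\mathbf e_{34}$ violates \eqref{eq:nd}.

In both instances $\bar y\neq0$ is the unique solution, by Theorem \ref{thm:unique} below.
\end{example}

The step that fails in \cite{TJW} is Proposition 2.1 of that paper. The critical cone is the inverse image of another cone, and it can be $\{0\}$ although that cone is not a subspace. The correct equivalence is a consequence of a classical theorem of Goldman and Tucker \cite{GT}: a solvable linear program has an optimal solution and multipliers such that every active inequality has a positive multiplier.

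\begin{theorem}\label{thm:unique}
For $p\in\{1,\infty\}$ the following are equivalent.
\begin{enumerate}
\item[(a)] Problem \eqref{eq:P} has a unique solution.
\item[(b)] Condition \eqref{eq:nd} holds at every point in the relative interior of the solution set of \eqref{eq:D}.
\item[(c)] Condition \eqref{eq:nd} holds at some solution of \eqref{eq:D}.
\end{enumerate}
\end{theorem}
\begin{proof}
Write the polyhedron $F=\R^m_+\times\B$ as $\{\zeta\mid E\zeta\le g\}$. For any dual solution $\zeta$, the primal solutions are the vectors $y$ with $(Ay-b,Dy)\in\NC_F(\zeta)$. Condition \eqref{eq:nd} says that $(Ah,Dh)\in\spn\NC_F(\zeta)$ implies $h=0$. Hence (c) implies (a). Clearly (b) implies (c).

Apply the Goldman--Tucker theorem to \eqref{eq:D}. It gives a dual solution $\zeta^*$, a vector $y$ and $\pi\ge0$ with $(Ay-b,Dy)=E^T\pi$, such that $\supp\pi$ is the set of inequalities active at $\zeta^*$. By complementarity these are exactly the inequalities active at all dual solutions. So they are exactly those active at any relative interior solution $\zeta$. Thus $(Ay-b,Dy)$ lies in the relative interior of $\NC_F(\zeta)$. If $(Ah,Dh)\in\spn\NC_F(\zeta)$, then $y+\varepsilon h$ is a primal solution for all small $\varepsilon$. Therefore (a) implies (b).
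\end{proof}

\section{The computational issues of anchored PALM}\label{sec:comp}
We add three comments on the subproblems.
\begin{enumerate}
\item For $p>2$, anchoring adds a diagonal matrix to the Newton system. For $p<2$, it replaces the projection onto $\B$ by a diagonally weighted one, which still separates by coordinates once a single scalar multiplier is fixed. In both cases $A$ is needed only through products with vectors, so it does not have to be stored.

\item The map $\nabla\phi_{k,J}$ is Lipschitz and definable in the o-minimal structure of the real exponential field. Such maps are semismooth \cite{BDL}. Since $\phi_{k,J}$ is strongly convex, the semismooth Newton method remains applicable for every $p$.

\item With a constant penalty, the functions $\phi_{k,J}$ have uniformly bounded condition numbers. Let $y^*$ minimize $\phi_{k,J}$. Then $l$ gradient steps from $y^k$ give a point $y$ with $\|y-y^*\|\le\theta^l\|y^k-y^*\|$, where $\theta<1$ does not depend on $k$ or $J$. Hence $\|\nabla\phi_{k,J}(y)\|\le C\theta^l(1-\theta^l)^{-1}\|y-y^k\|$, and \eqref{eq:crit} holds after $O(\log(1/\delta_k))$ steps. With $\delta_k=(k+2)^{-2}$, Algorithm 2 therefore reaches $e_k\le\varepsilon$ after $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ gradient evaluations in total, as $\varepsilon\to0$.
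\end{enumerate}

\section{Conclusion}\label{sec:con}
We have determined the exponent of the primal-dual error bound for every instance of the $\ell_p$ metric nearness problem, $1\le p\le\infty$. Where the exponent is below one, we have found the exact rate of PALM from an open set of starting points. Anchoring the unchanged entries restores linear convergence with a constant penalty, and superlinear convergence with penalties tending to infinity, without any condition on the data. We have also identified the range of $p$ in which dual nondegeneracy characterizes a nonsingular generalized Hessian, and dual solutions at which it characterizes primal uniqueness.

The constants in our rates and the index $k_0$ depend on the instance and the starting point, and we claim no bound on them that is polynomial in $n$. We have not tested Algorithm 2 numerically.

\end{document}
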